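# A Short Proof of the Regret Rate of Bayesian Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Summary

Fellows et al. (2025) bound the expected regret of a Bayes-optimal policy trained on $N$ offline transitions by a term of order $\sqrt{d/N}$. We derive this rate from Jensen's inequality and a bound on the likelihood ratio at one parameter at a time. We also show that the statement needs a condition on the sampling regime.

## Contributions

1. In Appendix A.3 we prove the regret rate without approximating the posterior or covering the parameter space. For i.i.d. and geometrically ergodic data, the constant is explicit.

   **Context:** The original argument expands a ratio of random integrals. Comparably short arguments are known for tempered posteriors, but this theorem concerns the ordinary posterior.

2. In Section 5.3 we show that the printed statement fails for slowly mixing Markov data.

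   **Context:** The original argument takes the expectation of a bound that holds only after a random sample size.

## Abstract

We give a short, self-contained proof of the frequentist regret bound of Fellows et al. (2025) for Bayesian offline reinforcement learning. Two applications of Jensen's inequality reduce the bound to an estimate on the mean of the likelihood ratio at a fixed parameter. We obtain the original inequality, in expectation and with no logarithmic loss, for i.i.d. data, geometrically ergodic Markov chains and all stationary data with mixing coefficients of order $n^{-1/2}$. No envelope or third-derivative condition is needed in these cases. For more general sampling we prove the bound outside an event of vanishing probability, and show by example that this event cannot be removed.

## 1 Introduction

A Bayesian offline reinforcement learning (RL) agent fits a posterior over a $d$-parameter family of dynamics and deploys a Bayes-optimal policy. The main theorem of Fellows et al. (2025, Theorem 2) states that, under regularity conditions, there is a constant $C$ such that for all large $N$

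$$
\mathbb E\,[\mathrm{Regret}(\mathcal M^\star,\mathcal D_N)]\le 2\mathcal R_{\max}\sqrt{1-\exp\left(-\frac{Cd}{(1-\gamma)N}\right)}. \tag{1}
$$

Their proof raises two issues. **Issue I: it computes more than the bound needs.** It expands the posterior around each maximiser, compares truncated and full Gaussian integrals, treats the posterior tail separately and then passes to a weak limit. **Issue II: it yields an almost sure bound, whereas (1) is an expectation.** The bound starts to hold at a random sample size, and nothing controls the regret before then.

For Issue I, we compare the numerator and denominator of Bayes' rule with one deterministic integral taken at two temperatures. The unknown volume factors cancel and leave a term of order $d$. For Issue II, we observe that this comparison needs the likelihood to be small only in the mean. For stationary data, it is then enough that finitely many bounded averages are close to their limits, and Chebyshev's inequality controls that event.

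## 2 Preliminaries

We write $\log^-y=\max(-\log y,0)$ and $\varphi(y)=\sqrt{1-e^{-y}}$. The function $\varphi$ is increasing and concave, and $\varphi(y)\sim\sqrt y$ as $y\to0$. The Euclidean norm is $|\cdot|$.

### 2.1 Offline Reinforcement Learning

The true Markov decision process (MDP) $\mathcal M^\star$ has initial distribution $P_0$ and discount factor $\gamma\in[0,1)$. Its reward-transition law $P^\star(s,a)$ has density $p^\star(r,s'\mid s,a)$. A history-dependent policy $\pi$ has expected discounted return $J^\pi(\mathcal M^\star)$, and $\pi^\star$ is an optimal policy. In every MDP considered, rewards lie in $[r_{\min},r_{\max}]$. We set $\mathcal R_{\max}=(r_{\max}-r_{\min})/(1-\gamma)$.

The dataset $\mathcal D_N$ consists of transitions $x_n=(s_n,a_n,r_n,s_n')$ for $0\le n<N$. Let $\mathcal F_n=\sigma(x_0,\dots,x_{n-1})$. Given $\mathcal F_n$ and $(s_n,a_n)$, the outcome $(r_n,s'_n)$ has law $P^\star(s_n,a_n)$. The rule that selects the pairs $(s_n,a_n)$ is the *sampling regime*.

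For stationary data, the mixing coefficient $\alpha(n)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $k$, $A\in\sigma(x_0,\dots,x_k)$ and $B\in\sigma(x_{k+n},x_{k+n+1},\dots)$. It vanishes for i.i.d. data and decays exponentially for stationary geometrically ergodic Markov chains (Bradley, 2005).

## 3 Related Work

### 3.1 Bayesian Offline RL

The reduction from regret to the posterior information loss is due to Fellows et al. (2025). Our proof of that step condenses theirs. Xiong et al. (2026) extend the reduction to multi-agent problems under a coverage condition. Their rate theorem assumes that the expected information loss is $O(1/N)$.

### 3.2 Posterior Contraction

Parametric contraction of the ordinary posterior is classical (Le Cam, 1973; Ibragimov & Has'minskii, 1981). The Bernstein–von Mises theorem (van der Vaart, 1998, Chapter 10) is a statement in probability and does not imply (1). Birgé (2015) obtains Hellinger risk bounds for i.i.d. data using dyadic shells, coverings, tests between convex hulls and a change of measure. Kruijer & van der Vaart (2013) combine an information inequality with entropy estimates.

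Shorter proofs exist when the likelihood is raised to a power below one (Zhang, 2006; Bhattacharya et al., 2019; Alquier & Ridgway, 2020). The closest in form is that of Khribch & Alquier (2024), who remove the logarithmic factor with the localised prior of Catoni (2007). We use the same localisation, with Lemma 2 taking the place of tempering.

Two devices in that lemma, truncated scores and blocks of fixed length, are adapted from the classical construction of tests in van der Vaart (1998, Lemma 10.3). Quadratic bounds such as (7) are standard in posterior asymptotics (see, for example, Miller, 2021). Our contribution is to combine these tools into one estimate that passes directly through Jensen's inequality.

## 4 Bayesian Offline RL

The model is a family of laws $P_\theta(s,a)$ with densities $p(r,s'\mid s,a,\theta)$, where $\theta\in\Theta\subseteq\mathbb R^d$ has prior $P_\Theta$. Define the likelihood ratios

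$$
q_\theta(x)=\frac{p(r,s'\mid s,a,\theta)}{p^\star(r,s'\mid s,a)},\qquad L_N(\theta)=\prod_{n<N}q_\theta(x_n).
$$

The posterior is $\Pi_N(d\theta)\propto L_N(\theta)P_\Theta(d\theta)$. Because each model density integrates to one, every sampling regime satisfies

$$
\mathbb E[q_\theta(x_n)\mid\mathcal F_n]\le1. \tag{2}
$$

Let $J^\pi(\theta)$ be the return of $\pi$ in model $\theta$. A Bayes-optimal policy $\pi^\star_{\rm Bayes}$ maximises $J^\pi_{\rm Bayes}=\int J^\pi(\theta)\,\Pi_N(d\theta)$. Its regret is

$$
\mathrm{Regret}(\mathcal M^\star,\mathcal D_N)=J^{\pi^\star}(\mathcal M^\star)-J^{\pi^\star_{\rm Bayes}}(\mathcal M^\star)\in[0,\mathcal R_{\max}].
$$

## 5 Regret Analysis

We first relate regret to the information loss and then give its rate. All proofs are in Appendix A.

### 5.1 Posterior Information Loss

Let $\rho_\pi$ be the mixture of the laws of $(s_j,a_j)$ under $\pi$ in $\mathcal M^\star$, with weights $(1-\gamma)\gamma^j$. This equals the arithmetico-geometric distribution of Fellows et al., which gives time $j$ the weight $\sum_{i\ge j}(1-\gamma)^2\gamma^i$. The posterior information loss is

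$$
\mathcal I_N^\pi=\int D_\pi\,d\Pi_N,\qquad D_\pi(\theta)=\mathbb E_{(s,a)\sim\rho_\pi}\,\mathrm{KL}\big(P^\star(s,a)\,\|\,P_\theta(s,a)\big).
$$

**Theorem 1** (Fellows et al., 2025). *For every dataset,*

$$
\mathrm{Regret}(\mathcal M^\star,\mathcal D_N)\le2\mathcal R_{\max}\sup_\pi\varphi\left(\frac{\mathcal I_N^\pi}{1-\gamma}\right).
$$

### 5.2 Frequentist Regret Rate

We use the regularity conditions of Fellows et al., restated as Assumption 1 in Appendix A.3 with the clauses that their proof uses implicitly marked. There, $K$ is the number of maximisers of the expected log likelihood. The coverage constant $\kappa$ equals one in their setting.

Assumption 2 allows either of two regimes. Regime (A) permits general sampling and grants the uniform Taylor expansion used in the original proof. Regime (B) requires stationary ergodic data and needs no such expansion.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

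*(i) There are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ such that, for all large $N$,*

$$
\mathbb E\big[\mathbf 1_{\Omega_N}\mathrm{Regret}(\mathcal M^\star,\mathcal D_N)\big]\le2\mathcal R_{\max}\sqrt{1-\exp\left(-\frac{160\,\kappa Kd}{(1-\gamma)N}\right)}. \tag{3}
$$

*(ii) Inequality (1) holds whenever $\mathbb P(\Omega_N^c)=O(N^{-1/2})$. This is the case in regime (B) if $\alpha(n)=O(n^{-1/2})$. If $\sum_n\alpha(n)<\infty$, as for i.i.d. data and geometrically ergodic chains, one may take $C=161\,\kappa K$.*

### 5.3 Why the Sampling Regime Matters

The printed assumptions admit stationary, irreducible, aperiodic Markov chains that mix arbitrarily slowly. In that generality (1) is false, so some restriction in part (ii) is unavoidable.

**Proposition 1.** *For every $\beta\in(0,1/2)$ there is a problem satisfying Assumption 1 with $d=K=\kappa=1$, and both (A) and (B), whose expected regret is at least $cN^{-\beta}$ for some $c>0$. Its data form a stationary, irreducible, aperiodic Markov chain.*

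## 6 Conclusion

The regret rate of Bayesian offline RL follows from a mean bound on the likelihood ratio and the scaling of one deterministic integral. The shape of the posterior plays no part. The bound in expectation also requires uninformative datasets to be rare, which holds under the usual sampling schemes. We have not treated the separate extension of Fellows et al. to misspecified models.

## References

- P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48, 2020.
- A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.* 47, 2019.
- P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12, 1961.
- L. Birgé. About the non-asymptotic behaviour of Bayes estimators. *J. Statist. Plann. Inference* 166, 2015. arXiv:1402.3695.
- R. C. Bradley. Basic properties of strong mixing conditions. *Probab. Surveys* 2, 2005.
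- J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47, 1979.
- O. Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.
- Yu. A. Davydov. Mixing conditions for Markov chains. *Theory Probab. Appl.* 18, 1973.
- M. Fellows, C. Wibault, U. Berdica, J. Forkel, M. Osborne and J. N. Foerster. Fully offline reinforcement learning. arXiv:2505.22442, 2025.
- I. A. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 1962.
- I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
- E. M. Khribch and P. Alquier. Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539, 2024.
- W. Kruijer and A. van der Vaart. Analyzing posteriors by the information inequality. *IMS Collections* 9, 2013.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.
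- J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *JMLR* 22, 2021.
- A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
- X. Xiong, L. Liu, Y. Li and J. Foerster. Bayesian offline multi-agent reinforcement learning with latent world models. arXiv:2610.39576, 2026.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.

# Supplementary Materials

## A Proofs

### A.1 Primer on Two Inequalities

We use the following standard results.

- **Bretagnolle & Huber (1979).** We have $\mathrm{TV}(P,Q)\le\varphi(\mathrm{KL}(P\|Q))$. Hence $|\mathbb E_Pf-\mathbb E_Qf|\le(\sup f-\inf f)\,\varphi(\mathrm{KL}(P\|Q))$ for bounded $f$.
- **Ibragimov (1962).** If $X$ is a function of $x_0,\dots,x_k$ and $Y$ is a function of $x_{k+n},x_{k+n+1},\dots$, then $|\mathrm{Cov}(X,Y)|\le4\|X\|_\infty\|Y\|_\infty\,\alpha(n)$.

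### A.2 Proof of Theorem 1

Run $\pi$ and stop after step $\tau$, where $\tau$ is independent of the trajectory and $\mathbb P(\tau\ge j)=\gamma^j$. In any MDP, the return of $\pi$ equals $\mathbb E[r_\tau]/(1-\gamma)$. By the chain rule, the KL divergence between the laws of the stopped trajectory in $\mathcal M^\star$ and in model $\theta$ is

$$
\sum_{j\ge0}\gamma^j\,\mathbb E_{\pi,\mathcal M^\star}\mathrm{KL}\big(P^\star(s_j,a_j)\,\|\,P_\theta(s_j,a_j)\big)=\frac{D_\pi(\theta)}{1-\gamma}.
$$

Apply the Bretagnolle–Huber inequality to $r_\tau$ and average over $\Pi_N$. Since $\varphi$ is concave,

$$
|J^\pi(\mathcal M^\star)-J^\pi_{\rm Bayes}|\le\mathcal R_{\max}\,\varphi\big(\mathcal I^\pi_N/(1-\gamma)\big).
$$

By Bayes-optimality, the regret is at most the sum of these errors for $\pi=\pi^\star$ and $\pi=\pi^\star_{\rm Bayes}$. ∎

### A.3 Proof of Theorem 2

Let $\rho$ be the long-run state-action distribution of the data, and let the law of each $(s_n,a_n)$ be absolutely continuous with respect to $\rho$. Write $\mathbb E_\rho$ for expectation over $(s,a)\sim\rho$ and $(r,s')\sim P^\star(s,a)$. Define

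$$
\ell_N(\theta)=\frac1N\sum_{n<N}\log p(r_n,s'_n\mid s_n,a_n,\theta),\qquad \ell(\theta)=\mathbb E_\rho\log p(r,s'\mid s,a,\theta),
$$

$$
\ell^\star=\mathbb E_\rho\log p^\star(r,s'\mid s,a),\qquad D(\theta)=\ell^\star-\ell(\theta)\ge0.
$$

**Assumption 1.**

- **I.** Some parameter gives the true dynamics, $\ell^\star$ is finite, and $D$ is bounded $P_\Theta$-almost surely.
- **II.** The functions $\ell_N$ and $\ell$ are $C^2$.
- **III.** The function $\ell$ has finitely many maximisers $\theta_1,\dots,\theta_K$. Each is interior and has a negative definite Hessian $H_i$. (†) Outside any neighbourhood of these points, $D$ is bounded away from zero.
- **IV.** The prior has a Lipschitz density with full support. (†) The density is positive at each $\theta_i$.
- **V.** Almost surely, $\ell_N\to\ell$ uniformly and $\nabla^2\ell_N(\theta_i)\to H_i$. Also $\sqrt N\nabla\ell_N(\theta_i)\Rightarrow\mathcal N(0,\Sigma_i)$, where $\Sigma_i$ is the second-moment matrix of the score at $\theta_i$ under $\mathbb E_\rho$. (†) We have $\Sigma_i=-H_i$.
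- **VI.** (†) There is $\kappa\in[1,\infty)$ with $D_\pi\le\kappa D$ for every policy $\pi$.

The four clauses marked (†) are absent from the printed list in Fellows et al., but their proof uses each one. Separation is used in their Lemma 4, and is automatic for compact $\Theta$. Positivity is used when the prior density is cancelled in their Lemma 3. They obtain $\Sigma_i=-H_i$ by differentiating under the integral sign. They identify $D_\pi$ with $\ell^\star-\ell$ for every $\pi$, which gives VI with $\kappa=1$.

**Assumption 2.** At least one of the following holds.

- **(A)** Almost surely, the remainder in the second-order Taylor expansion of $\ell_N$ at each $\theta_i$ is $o(|\theta-\theta_i|^2)$ uniformly in $N$.
- **(B)** The sequence $(x_n)$ is stationary and ergodic, with $(s_n,a_n)\sim\rho$.

Lemma 3 of Fellows et al. uses a cubic remainder bound that is uniform in $N$, which implies (A).

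Since $D(\theta_i)=0$, we have $q_{\theta_i}(x_n)=1$ almost surely. Consequently, almost surely,

$$
N^{-1}\log L_N(\theta)=\ell_N(\theta)-\ell_N(\theta_i)\to-D(\theta)\quad\text{uniformly in }\theta. \tag{4}
$$

Near $\theta_i$ we use the coordinate $u=(-H_i)^{1/2}(\theta-\theta_i)$. In this coordinate $D=\tfrac12|u|^2+o(|u|^2)$, and the score has second-moment matrix $I$.

Our first lemma concerns the localised prior and involves no data.

**Lemma 1.** *Let $z(t)=\int e^{-tD}dP_\Theta$ and $\nu_t=e^{-tD}P_\Theta/z(t)$. As $t\to\infty$, the quantity $t^{d/2}z(t)$ has a positive finite limit, and $\int tD\,d\nu_t\to d/2$.*

*Proof.* For $j\in\{0,1\}$, consider $t^{d/2}\int(tD)^je^{-tD}dP_\Theta$. The integrand is at most $e^{-tD/2}$, so by III the region outside small neighbourhoods of the $\theta_i$ contributes $o(1)$.

Near $\theta_i$, substitute $u=v/\sqrt t$. Then $tD\to|v|^2/2$, the prior density in the coordinate $u$ tends to some $c_i>0$, and a multiple of $e^{-|v|^2/8}$ dominates the integrand. The limit is therefore $(d/2)^j(2\pi)^{d/2}\sum_ic_i$. ∎

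The second lemma bounds the likelihood ratio from both sides. Neither $\Omega_N$ nor $W$ depends on $\theta$.

**Lemma 2.** *There are events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ and random variables $W=W_N\ge0$ such that, for all large $N$, we have $\mathbb E[\mathbf 1_{\Omega_N}W]\le3Kd$ and, for every $\theta$,*

$$
\mathbb E\big[\mathbf 1_{\Omega_N}e^{-W}L_N(\theta)\big]\le e^{-ND(\theta)/8}, \tag{5}
$$

$$
\mathbb E\big[\mathbf 1_{\Omega_N}\log^-L_N(\theta)\big]\le3Kd+2ND(\theta). \tag{6}
$$

*In regime (B), the events can be chosen so that $\mathbb P(\Omega_N^c)=O\big((1+\sum_{n=1}^N\alpha(n))/N\big)$.*

*Proof in regime (A).* Let $G_i=\sqrt N\nabla_u\ell_N(\theta_i)$ and $W=2\sum_i|G_i|^2$. Almost surely, for small $u$ and large $N$, Taylor's formula gives

$$
|\log L_N+ND|\le\sqrt N|u||G_i|+\tfrac1{16}N|u|^2\le2|G_i|^2+\tfrac3{16}N|u|^2.
$$

Use this near the maximisers, and use (4) and III elsewhere. Almost surely, for all large $N$,

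$$
|\log L_N(\theta)+ND(\theta)|\le W+\tfrac12ND(\theta)\quad\text{for every }\theta. \tag{7}
$$

Since $G_i\Rightarrow\mathcal N(0,I)$, we can let $M_N\to\infty$ so slowly that $\mathbb E\min(|G_i|^2,M_N)\le3d/2$ for large $N$. Let $\Omega_N$ be the event that (7) holds and $\max_i|G_i|^2\le M_N$. Then $\mathbb P(\Omega_N)\to1$ and $\mathbb E[\mathbf 1_{\Omega_N}W]\le3Kd$, and (7) gives (5) and (6). ∎

*Proof in regime (B).* Stationarity gives $\mathbb E\log L_N=-ND$, and (2) gives $\mathbb EL_N\le1$. As $\log^-y\le y-\log y$, we get $\mathbb E\log^-L_N\le1+ND$, which proves (6). We prove (5) separately near and away from the maximisers.

**Near $\theta_i$.** Let $g(x)=\nabla_uq_\theta(x)|_{u=0}$ be the score, and fix a closed ball in $\Theta$ around $\theta_i$. Put $T(x)=g(x)$ if

$$
|g(x)|\le M\quad\text{and}\quad|q_\theta(x)-1-u\cdot g(x)|\le M|u|^2\ \text{ throughout the ball},
$$

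and put $T(x)=0$ otherwise. By II, almost every $x$ meets these conditions once $M$ is large enough. By dominated convergence we can fix $M$ with $\mathbb E[TT^\top]\succ\frac34I$.

Let $M|u|\le\frac12$ and $t=u\cdot T(x)$. Either $t=0$ or the displayed conditions hold, so

$$
\frac{q_\theta}{1+t}=q_\theta-t-\frac{t\,(q_\theta-1-t)}{1+t}\le q_\theta-t+2M^2|u|^3.
$$

Write $t_n=u\cdot T(x_n)$ and $b_n=\mathbb E[T(x_n)\mid\mathcal F_n]$. By (2) and $1+y\le e^y$,

$$
\mathbb E\left[\frac{q_\theta(x_n)}{1+t_n}\,\Big|\,\mathcal F_n\right]\le\exp\big(-u\cdot b_n+2M^2|u|^3\big).
$$

Now use $\log(1+t)\le t-t^2/2+t^3/3$ and condition successively. With $S_i=\sum_{n<N}(T(x_n)-b_n)$ and $c=2M^2+M^3/3$, this yields

$$
\mathbb E\Big[L_N(\theta)\exp\Big(-u\cdot S_i+\tfrac12\sum_{n<N}t_n^2-cN|u|^3\Big)\Big]\le1. \tag{8}
$$

Let $W_i=2|S_i|^2/N$. Martingale increments are orthogonal, so $\mathbb EW_i\le2\,\mathbb E|T|^2\le2d$. Also $u\cdot S_i\le W_i+N|u|^2/8$.

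Let $E_i$ be the event that $\sum_{n<N}T(x_n)T(x_n)^\top\succeq\frac34NI$. Restrict $\theta$ to a neighbourhood $U_i$ of $\theta_i$, inside the ball, on which $M|u|\le\frac12$, $c|u|\le\frac18$ and $D\le|u|^2$. On $E_i$, the exponent in (8) is at least

$$
\left(-\tfrac18+\tfrac38-\tfrac18\right)N|u|^2-W_i\ge ND/8-W_i.
$$

Hence $\mathbb E[\mathbf 1_{E_i}e^{-W_i}L_N(\theta)]\le e^{-ND(\theta)/8}$ for $\theta\in U_i$.

**Outside $U=\bigcup_iU_i$.** Here $D\ge\delta$ for some $\delta>0$. The window $(x_j,\dots,x_{j+m-1})$ has likelihood ratio $\Lambda_j(\theta)=\prod_{n=j}^{j+m-1}q_\theta(x_n)$. Call it *good*, and set $\chi_j=1$, if $\Lambda_j(\theta)\le e^{-mD(\theta)/2}$ for all $\theta\notin U$. Otherwise set $\chi_j=0$.

By (4), we can fix $m$ such that $\mathbb E\chi_0>\frac12$ and $2^{1/m}\le e^{\delta/16}$. Let $E_0$ be the event that $\mathcal D_N$ contains at least $N/2$ good windows.

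Fix $\theta\notin U$. The variable $\Lambda_je^{\chi_jmD/2}$ is at most $1+\Lambda_j$, so by (2) its mean given $\mathcal F_j$ is at most $2$. Sort the windows in $\mathcal D_N$ by $j$ modulo $m$. Each class $\mathcal C$ consists of at most $N/m$ disjoint windows. Conditioning successively, and using (2) for transitions outside these windows, gives

$$
\mathbb E\Big[L_N(\theta)\exp\Big(\tfrac12mD\sum_{j\in\mathcal C}\chi_j\Big)\Big]\le2^{N/m}.
$$

On $E_0$, one of the $m$ classes has at least $N/(2m)$ good windows. Therefore, once $m\le e^{N\delta/16}$,

$$
\mathbb E[\mathbf 1_{E_0}L_N(\theta)]\le m\,2^{N/m}e^{-ND/4}\le e^{-ND/8}.
$$

**The event.** Take $\Omega_N=E_0\cap\dots\cap E_K$ and $W=\sum_iW_i$. Then (5) holds and $\mathbb EW\le2Kd$.

For large $N$, the event $\Omega_N$ occurs whenever finitely many empirical averages lie within a fixed distance of their means. Each averages a fixed bounded function of at most $m$ consecutive transitions. The ergodic theorem gives $\mathbb P(\Omega_N)\to1$. By Ibragimov's inequality, each average has variance $O\big((1+\sum_{n=1}^N\alpha(n))/N\big)$, so Chebyshev's inequality gives the last claim. ∎

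We now combine the two lemmas.

*Proof of Theorem 2.* Let $\mathcal I_N=\int D\,d\Pi_N$. Jensen's inequality under the posterior gives

$$
\frac N{16}\,\mathcal I_N\le\log\int e^{ND/16}L_N\,dP_\Theta-\log\int L_N\,dP_\Theta. \tag{9}
$$

For the first term, define

$$
Y=\frac{\mathbf 1_{\Omega_N}e^{-W}}{z(N/16)}\int e^{ND/16}L_N\,dP_\Theta.
$$

By (5) and Tonelli's theorem, $\mathbb EY\le1$. On $\Omega_N$, the first logarithm in (9) is at most $W+Y+\log z(N/16)$.

For the second term, $D\ge0$ and Jensen's inequality under $\nu_N$ give

$$
\log\int L_N\,dP_\Theta\ge\log z(N)+\log\int L_N\,d\nu_N\ge\log z(N)-\int\log^-L_N\,d\nu_N.
$$

Multiply (9) by $\mathbf 1_{\Omega_N}$, take expectations and apply (6):

$$
\frac N{16}\,\mathbb E[\mathbf 1_{\Omega_N}\mathcal I_N]\le6Kd+1+2\int ND\,d\nu_N+\log\frac{z(N/16)}{z(N)}.
$$

By Lemma 1, the right side tends to $6Kd+1+d+d\log4<10Kd$. Hence $\mathbb E[\mathbf 1_{\Omega_N}\mathcal I_N]\le160Kd/N$ for all large $N$.

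Theorem 1 and VI give

$$
\mathbf 1_{\Omega_N}\mathrm{Regret}(\mathcal M^\star,\mathcal D_N)\le2\mathcal R_{\max}\,\varphi\left(\frac{\kappa\,\mathbf 1_{\Omega_N}\mathcal I_N}{1-\gamma}\right).
$$

Taking expectations and using the concavity of $\varphi$ proves (i).

The event $\Omega_N^c$ adds at most $\mathcal R_{\max}\mathbb P(\Omega_N^c)$ to the expected regret. Since $\varphi(y)\sim\sqrt y$, a term of order $N^{-1/2}$ is absorbed by enlarging the constant in (3). A term of order $N^{-1}$ is absorbed by replacing $160$ with $161$. Lemma 2 gives the first order when $\alpha(n)=O(n^{-1/2})$ and the second when $\alpha$ is summable. This proves (ii). ∎

### A.4 Proof of Proposition 1

We use a renewal chain, the classical example of slow mixing (Davydov, 1973). The states are $0,1,2,\dots$ and the actions are $\pm1$. Let

$$
\mu(k)=(k+1)^{-\beta}-(k+2)^{-\beta},
$$

which is a strictly decreasing probability mass function. Whatever the action or parameter, state $k>0$ moves to $k-1$, and state $0$ moves to $k$ with probability $(\mu(k)-\mu(k+1))/\mu(0)$. This chain is irreducible and aperiodic, with stationary law $\mu$. Set $P_0=\mu$.

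The reward is $r=ay$, where the sign $y\in\{\pm1\}$ has mean $\theta\,\mathbf 1\{s=0\}$ and is drawn independently of the action and next state. The prior is uniform on $[-\frac34,\frac12]$, and the true parameter is $\frac14$. The data are one trajectory started from $\mu$ under uniformly random actions.

**The assumptions hold.** The data are stationary and ergodic, so (B) holds. For every policy,

$$
D_\pi(\theta)=D(\theta)=\mu(0)\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac58)\,\|\,\mathrm{Ber}(\tfrac{1+\theta}2)\big).
$$

The jump probabilities are of order $k^{-2-\beta}$, so they have finite entropy and $\ell^\star$ is finite. The log density depends on $\theta$ only through $\mathbf 1\{s=0\}\log(1+\theta y)$, whose first three derivatives are uniformly bounded. These facts give I–IV, VI, (A) and $\Sigma_1=-H_1$. The ergodic theorem and equicontinuity give the almost sure limits in V. The scores are bounded, stationary, ergodic martingale differences, and such sequences satisfy the central limit theorem (Billingsley, 1961).

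**The regret is large.** With probability $(N+1)^{-\beta}$, the data start from a state $s_0\ge N$. They then contain no transition out of state $0$, so the posterior equals the prior, which has mean $-\frac18$.

At deployment, actions affect neither the future states nor the observed signs $y=ar$. A Bayes-optimal policy therefore maximises the immediate expected reward, and plays $a=-1$ if it starts in state $0$. In the true MDP, $a=+1$ is optimal at every step, so this first action alone costs $\mu(0)/2$ in expected return. Thus

$$
\mathbb E\,[\mathrm{Regret}(\mathcal M^\star,\mathcal D_N)]\ge\tfrac12\,\mu(0)\,(N+1)^{-\beta}.\qquad∎
$$
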